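# The Domination Number Test for Segregation and Association without Complete Spatial Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceyhan and Priebe (2005) test two planar point classes for segregation and association by adding up the domination numbers of a proximity catch digraph over the Delaunay triangles of one class. Their null hypothesis requires the other class to be uniform. We ask whether uniformity is needed.

Let $n$ points and $m$ reference points be independent iid samples from unknown densities $f$ and $g$, bounded away from zero and infinity on a convex window, with $m\to\infty$ and $n/m\to\infty$. We center each triangle at the mean for a uniform sample of the same size. The resulting statistic is asymptotically standard normal, uniformly over $f$ and $g$ with Hölder exponents $s,t\in(0,1]$, if and only if $s>1/2$ and $s+t>1$. No density is estimated. In this range, the local power against thinning or enrichment near the reference points does not depend on $f$ or $g$. For fixed densities in this range, the original statistic is asymptotically standard normal if and only if $n/m^{3/2}\to\infty$, and we compute its bias.

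## 1 Introduction

A set of vertices of a digraph is *dominating* if every vertex outside it receives an arc from it. The *domination number* is the least size of such a set. In a *proximity catch digraph* the vertices are data points. Each point $x$ carries a region $N(x)$ and sends an arc to every other data point in that region.

Let $\mathcal X_n$ and $\mathcal Y_m$ be two classes of points in the plane, and let $J$ be the number of Delaunay triangles of $\mathcal Y_m$. For each triangle $T$, let $n_T$ be the number of $\mathcal X$ points in $T$, and let $\gamma_T$ be the domination number of their digraph, with the regions of Section 2. Points outside the triangles are not used.

Ceyhan and Priebe (2005) showed that for uniform data $\gamma_T$ tends in law to $2+\mathrm{Bernoulli}(p)$, where $p\approx.2587$. Put $\mu=2+p$ and $\sigma^2=p(1-p)$. Let $\mu_k$ be the mean domination number of $k$ uniform points in a triangle, with $\mu_0=0$. It does not depend on the triangle, so it can be tabulated once. Define
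$$S=\frac1{\sigma\sqrt J}\sum_T(\gamma_T-\mu),\qquad S^*=\frac1{\sigma\sqrt J}\sum_T(\gamma_T-\mu_{n_T}).$$
The first is their statistic. Small values indicate segregation, and large values indicate association.

Real populations follow their habitat, so a rejection of uniformity need not mean that the classes interact. Ceyhan and Priebe regard their null hypothesis as restrictive, and as nearer to complete spatial randomness than to random labeling. We ask whether the test keeps its level when the classes are merely independent, each with its own unknown density.

It does, above a sharp smoothness threshold (Theorem 2). There are two reasons. First, six points determine $\gamma_T$, so its mean responds to the density in a way that is bounded independently of $n$. Second, the linear part of this response cancels between a Delaunay triangle and a point reflection of it.

Throughout, $\Rightarrow$ denotes convergence in law, $|T|$ is area, and $\|\cdot\|$ is the supremum norm. Constants $C$ do not depend on $n$ or $m$, and $\tilde O$ hides powers of $\log m$.

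## 2 The Proximity Map and the Points that Determine the Domination Number

Barycentric coordinates identify a triangle with $\Delta=\{a\in[0,1]^3:a_1+a_2+a_3=1\}$. Write $da$ for the uniform probability measure on $\Delta$, $M_C$ for its center of mass, and $\mathsf y_1,\mathsf y_2,\mathsf y_3$ for its vertices. For a triangle $T$ with vertices $y_1,y_2,y_3$, put $T(a)=\sum_i a_iy_i$.

The vertex region $R_j$ consists of the points whose largest coordinate is the $j$th, with ties broken by a fixed rule. The $r$-factor proximity region with $r=3/2$ is
$$N(x)=\{z\in\Delta:\ z_j\ge\tfrac32(x_j-\tfrac13)\},\qquad x\in R_j .$$
For finite $X\subset\Delta$, let $\gamma(X)$ be the domination number, with $\gamma(\emptyset)=0$. If $X\cap R_j$ is nonempty, let $Q_j$ be a point of it with least $j$th coordinate. Then $N(Q_j)\supseteq N(x)$ for every $x\in X\cap R_j$. So some minimum dominating set consists of points $Q_j$, and $\gamma\le3$.

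For distinct $x_1,\dots,x_k\in X$, put
$$D_{x_1,\dots,x_k}\gamma(X)=\sum_{I\subseteq\{x_1,\dots,x_k\}}(-1)^{|I|}\gamma(X\setminus I).$$

**Lemma 1:**

(a) Every finite $X$ has a subset $\mathcal C(X)$ of at most six points such that $\gamma(X')=\gamma(X)$ whenever $\mathcal C(X)\subseteq X'\subseteq X$.

(b) At most $\prod_{i=0}^{k-1}(6\cdot2^i)$ subsets $\{x_1,\dots,x_k\}$ have $D_{x_1,\dots,x_k}\gamma(X)\ne0$. The same holds for $\gamma^2$.

(c) Fix $J$ triangles with disjoint interiors and an iid sequence with a density. Replacing the sample size $n$ by an independent Poisson variable of mean $n$ changes each of $\sum_T\gamma_T$ and $\sum_T\mu_{n_T}$ by at most $18J/\sqrt n$ in $L^1$.

**Proof:** (a) Take the points $Q_j$. For each of the at most three sets of $\gamma(X)-1$ of them, add a point that the set fails to dominate. In $X'$ the $Q_j$ are still extremal, a minimum dominating set made of them still dominates, and no smaller set of them does.

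(b) Let $P$ be a proper subset of $\{x_1,\dots,x_k\}$. Suppose none of the remaining points lies in $\bigcup_{I\subseteq P}\mathcal C(X\setminus I)$. Then deleting remaining points changes no $\gamma(X\setminus I)$ with $I\subseteq P$, and the alternating sum vanishes. Hence a subset with nonzero difference can be built one point at a time, with at most $6\cdot2^{|P|}$ choices at each step.

(c) Condition on the two sample sizes $k\le k'$, so that $k'\ge n$. The sets $\mathcal C$ of the larger sample contain at most $6J$ points in all. By exchangeability, on average at most $6J(k'-k)/n$ of these are missing from the smaller sample. Each missing point accounts for a change of at most $3$, and $\mathbf E(k'-k)\le\sqrt n$.

For the second sum, redraw each point uniformly in its triangle. Apply the first bound, and take conditional expectations given the triangle containing each point. ∎

## 3 Distribution of the Domination Number under a Non-uniform Intensity

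For a bounded measurable function $u$ on $\Delta$, let $\Pi_u$ be a Poisson process with intensity $e^{u(a)}da$. Identifying numbers with constant functions, define the mean and the bias
$$\mathcal M(u)=\mathbf E\,\gamma(\Pi_u),\qquad \mathcal B(u)=\mathcal M(u)-\mathcal M\Big(\log\int e^u\,da\Big)=\mathbf E\big[\gamma(\Pi_u)-\mu_{|\Pi_u|}\big].$$
Thus $\mathcal B(c)=0$ for every constant $c$.

**Proposition 1:** The first three Fréchet derivatives of $\mathcal M$, $\mathcal B$ and $u\mapsto\mathbf E\gamma(\Pi_u)^2$ on $L^\infty(\Delta)$ are bounded by an absolute constant. At a constant $c$ we have $\mathcal B'(c)v=\int K_c\,v\,da$, where $K_c(a)$ is smooth in $c$,
$$\int|K_c|\,da+\int|\partial_cK_c|\,da\le C,$$
and $\int K_c\,v\,da=0$ for every affine function $v$.

**Proof:** The perturbation formula for bounded functions of a finite Poisson process, combined with the Mecke equation (Molchanov and Zuyev, 2000; Last and Penrose, 2018, Chapters 4 and 19), gives
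$$\mathcal M(u+v)=\sum_{k\ge0}\mathbf E\sum_{\{x_1,\dots,x_k\}\subseteq\Pi_u}D_{x_1,\dots,x_k}\gamma(\Pi_u)\prod_{i=1}^k\big(e^{v(x_i)}-1\big).$$
The series converges absolutely, because $|D_{x_1,\dots,x_k}\gamma|\le3\cdot2^k$. Derivatives of order at most three at $v=0$ involve only $k\le3$, so Lemma 1(b) bounds them uniformly in $u$. The same argument applies to $\gamma^2$. The derivatives of $\log\int e^u$ are cumulants and are bounded, so the chain rule gives the claim for $\mathcal B$.

The term $k=1$ shows that $K_c=k_c-\int k_c\,da$, where
$$k_c(a)=e^c\,\mathbf E\big[\gamma(\Pi_c\cup\{a\})-\gamma(\Pi_c)\big].$$
The two $L^1$ norms are the norms of the functionals $\mathcal B'(c)$ and $\mathcal B''(c)[1,\cdot]$. Finally, $K_c$ has integral zero and is almost everywhere symmetric in the three coordinates. Hence $\int K_c\,a_j\,da=\frac13\int K_c\,da=0$. ∎

In particular, $|\mathcal B(u)|\le\min(3,\,C\operatorname{osc}u)$, where $\operatorname{osc}u=\sup u-\inf u$.

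Let $Z_1,Z_2,Z_3$ be independent standard exponential variables. With $\{i,j,k\}=\{1,2,3\}$ in each factor, define
$$\Psi(u_1,u_2,u_3)=\mathbf E\prod_{i=1}^3\Big(1-\exp\big(-\tfrac32e^{u_i}\sqrt{Z_jZ_k}\big)\Big).$$
Write $\Psi_i$ and $\Psi_{ij}$ for its partial derivatives at the origin.

**Proposition 2:**

(a) Let $v$ be bounded, and continuous at $M_C$ and at the vertices. Put $\hat v_i=v(\mathsf y_i)-v(M_C)$. As $c\to\infty$, we have $\gamma(\Pi_{c+v})\Rightarrow2+\mathrm{Bernoulli}(\Psi(\hat v))$, and
$$\mathcal B'(c)v\to\Psi_1\sum_i\hat v_i,\qquad \mathcal B''(c)[v,v]\to\sum_{i,j}\Psi_{ij}\hat v_i\hat v_j .$$

(b) $\mathcal M(\log\lambda)=2+\Psi(0)-2/\lambda+O(\lambda^{-2})$ as $\lambda\to\infty$.

(c) $\Psi_1>0$ and $\Psi_{11}<\Psi_{12}$.

**Proof:** See Appendix. ∎

Together with Lemma 1(c) for $J=1$, this recovers the limit law of Ceyhan and Priebe. In particular, $p=\Psi(0)$ and $\mu_k\to\mu$.

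## 4 The Null Distribution in the Multiple Triangle Case

Fix a compact convex window $W$ of unit area and a constant $L>1$. Let $\mathcal X_n$ be iid with density $f$ on $W$. For a triangle $T\subseteq W$, put
$$u_T(a)=\log\big(n|T|f(T(a))\big),\qquad\lambda_T=\int e^{u_T}da=n\int_Tf .$$

**Lemma 2:** Take a sequence of nonrandom families of $J\to\infty$ triangles with disjoint interiors, and let $n$ and $f$ vary along it. Suppose
$$\frac1J\sum_T\min\big(1,\ \operatorname{osc}u_T+1/\lambda_T\big)\to0. \tag{1}$$
Then both of the following tend in law to $\mathcal N(0,1)$:
$$S^*-\frac1{\sigma\sqrt J}\sum_T\mathcal B(u_T),\qquad S-\frac1{\sigma\sqrt J}\sum_T\big(\mathcal M(u_T)-\mu\big).$$

**Proof:** At least half of the triangles have $\lambda_T\le2n/J$, so (1) forces $n/J\to\infty$. By Lemma 1(c), we may therefore take the sample size to be Poisson.

The summands are then independent and bounded, with means $\mathcal B(u_T)$ and $\mathcal M(u_T)-\mu$ respectively. By Propositions 1 and 2 and $\mu_k\to\mu$, their variances tend to $\sigma^2$ as $\operatorname{osc}u_T+1/\lambda_T\to0$. Lindeberg's theorem applies. ∎

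For random triangles we use Lemma 2 conditionally on $\mathcal Y_m$. By passing to subsequences, it suffices that (1) hold in probability.

Our first theorem assumes nothing about how the reference points arose.

**Theorem 1:** (Arbitrary Reference Points) Let $1<s\le2$. Suppose that $1/L\le f\le L$, that $|\nabla\log f|\le L$, and that $\nabla\log f$ is Hölder with exponent $s-1$ and constant $L$. If $J\to\infty$ nonrandom triangles in $W$ with disjoint interiors satisfy
$$\sum_T(\operatorname{diam}T)^s=o(\sqrt J),\qquad\sum_T\min\Big(1,\frac1{n|T|}\Big)=o(J),$$
then $S^*\Rightarrow\mathcal N(0,1)$.

**Proof:** The function $v=u_T-u_T(M_C)$ has $\|v\|\le C\operatorname{diam}T$, and it is within $C(\operatorname{diam}T)^s$ of an affine function. Proposition 1 gives $|\mathcal B(u_T)|\le C(\operatorname{diam}T)^s$. The hypotheses imply (1), so Lemma 2 applies. ∎

**Remark:** A Lipschitz bound is not enough here. Take the triangles of a triangular lattice of spacing $h$, with $nh^2\to\infty$. Let $\log f(x)=\text{const}+h\chi(x/h)$, where $\chi$ is smooth and periodic, equal to $1$ at lattice points and $0$ at the centers of the triangles. Then $\mathcal B(u_T)\sim3\Psi_1h$ and $J\asymp h^{-2}$, so the bias of $S^*$ does not vanish.

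Random reference points need much less smoothness. For $s\in(0,1]$, let $\mathcal F_s$ be the set of densities on $W$ with
$$1/L\le f\le L,\qquad|f(x)-f(x')|\le L|x-x'|^s.$$
Our null hypothesis is
$$H_0:\quad X_i\overset{iid}{\sim}f,\qquad Y_j\overset{iid}{\sim}g,\qquad\mathcal X_n\text{ independent of }\mathcal Y_m .$$
The case $f=g$ is random labeling of an iid sample. **From now on the triangles are the Delaunay triangles of $\mathcal Y_m$, and $m\to\infty$ with $n/m\to\infty$.**

**Theorem 2:** (Smoothness Threshold) Let $s,t\in(0,1]$, and assume $H_0$.

(a) If $s>1/2$ and $s+t>1$, then $S^*\Rightarrow\mathcal N(0,1)$ for all sequences $f=f_m\in\mathcal F_s$ and $g=g_m\in\mathcal F_t$.

(b) If $s\le1/2$, there are $f_m\in\mathcal F_s$ for which $S^*-b_m\Rightarrow\mathcal N(0,1)$, where $b_m\sim-Cm^{1/2-s}$ and $C>0$. One may take either $g_m\equiv1$ or $g_m=f_m$.

(c) If $s>1/2$ and $s+t\le1$, there are $f_m\in\mathcal F_s$ and $g_m\in\mathcal F_t$ for which $S^*-b_m\Rightarrow\mathcal N(0,1)$, where $b_m\sim Cm^{(1-s-t)/2}$ and $C>0$.

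**Proof:** See Appendix. ∎

Thus, under random labeling, $S^*$ is uniformly valid over $\mathcal F_s$ exactly when $s>1/2$. The examples in (b) produce spurious segregation, and those in (c) produce spurious association.

Ceyhan and Priebe observed that their normal approximation needs more points as the number of triangles grows. The next theorem says how many.

**Theorem 3:** (Sample Size) Fix $f\in\mathcal F_s$ and $g\in\mathcal F_t$ with $s>1/2$ and $s+t>1$, and assume $H_0$. If $m^{3/2}/n\to\zeta<\infty$, then
$$S\Rightarrow\mathcal N\Big(-\kappa\,\zeta\int_W\frac{g^2}{f},\ 1\Big),\qquad\kappa=\frac{4\sqrt2\,\pi^2}{3\sigma}\approx42.5 .$$
If $m^{3/2}/n\to\infty$, then $S\to-\infty$ in probability.

**Proof:** See Appendix. ∎

So even for two uniform classes, the original test reports segregation with probability tending to one when $m\ll n\ll m^{3/2}$. Using $S^*$ removes this defect.

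A jump in the density has the same order of effect as Hölder exponent $1/2$. Its bias is proportional to the length of the habitat boundary.

**Theorem 4:** (Habitat Boundary) Assume $H_0$ with $g\equiv1$. Let a chord of length $\Lambda$ cut $W$ into two parts of positive area, and let $f$ be constant on each part, with ratio $e^\theta$. Then $S^*\Rightarrow\mathcal N(\Lambda b(\theta),1)$. The function $b$, given in (5) below, does not depend on $W$. It is negative for large $|\theta|$ and has only finitely many zeros.

**Proof:** See Appendix. ∎

## 5 Alternatives: Segregation and Association

Fix $\delta\in(0,2/3)$, and let $A=\{a\in\Delta:\max_ja_j>1-\delta\}$ be the union of the three corner triangles. Under $H_\theta$, we multiply the density $f$ on each set $T(A)$ by $1+\theta$, and then renormalize so that every triangle keeps its probability. Negative $\theta$ gives segregation and positive $\theta$ gives association. For uniform $f$, the cases $\theta=-1$ and $\theta\to\infty$ give the alternatives of Ceyhan and Priebe within each triangle.

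**Theorem 5:** (Local Power) Let $f_m\in\mathcal F_s$ and $g_m\in\mathcal F_t$ with $s>1/2$ and $s+t>1$. Under $H_\theta$ with $\theta\sqrt{2m}\to h\in\mathbb R$,
$$S^*\Rightarrow\mathcal N(3\Psi_1h/\sigma,\ 1).$$

**Proof:** The alternative adds $\theta(\mathbf 1_A-q_T)+O(\theta^2)$ to $u_T$, for a constant $q_T\in[0,1]$, and leaves $\lambda_T$ unchanged. By Proposition 1, it adds
$$\theta\big(\mathcal B'(\log\lambda_T)\mathbf 1_A+O(\operatorname{osc}u_T)\big)+O(\theta^2)$$
to $\mathcal B(u_T)$. By Proposition 2(a), $\mathcal B'(c)\mathbf 1_A\to3\Psi_1$.

The proof of Theorem 2(a) shows that (1) holds in probability, that $J/m\to2$, and that $\sum_T\mathcal B(u_T)=o_P(\sqrt m)$ under $H_0$. Hence the total bias under $H_\theta$ is $3\Psi_1\theta J+o_P(\sqrt m)$, and Lemma 2 applies. ∎

The limiting power is therefore the same as for two uniform classes.

## 6 Discussion

The closest earlier work is Ceyhan and Priebe (2005, 2007) and Ceyhan (2011). The two later papers extend the limit law to other expansion factors and centers. Ceyhan (2011) also proposes corrections for small samples and for the convex hull. These papers calibrate the test under uniformity. Ceyhan (2008) treats non-uniform data for class cover catch digraphs on the line, and Proposition 2(a) is a planar relative of that work.

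Ceyhan and Priebe (2007) noted that a few extreme points determine the set of dominating positions. Lemma 1(a) is in the same spirit, and the exchangeability step in Lemma 1(c) is the sampling argument of Gärtner and Welzl (2001).

Under random labeling, permutation tests are exact (Cuzick and Edwards, 1990), but they do not apply when $f\ne g$. The usual approach then is to reweight by the intensities, which in practice must be estimated (Baddeley et al., 2000; Cronie and van Lieshout, 2016). The statistic $S^*$ needs no such estimate and no bandwidth.

Our exponent $1/2$ is the value for $d=2$ of the threshold $d/4$ known from the estimation of quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). This suggests the condition $\min(2s,s+t)>d/2$ in $\mathbb R^d$, which we have not proved.

The necessity statements concern this statistic, not all tests. Clustering within a class lies outside our null hypothesis. Theorem 2(a) also shows that $S^*$ ignores smooth large-scale differences between $f$ and $g$, so it tests local interaction and is not a two-sample test.

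## 7 Appendix

### Proof of Proposition 2

(a) Let $\frac13+\tau_j$ be the $j$th coordinate of $Q_j$. Let $\mathcal E$ be the event that all three $Q_j$ exist and $\max_j\tau_j\le1/12$. For $\tau\le1/12$, the set $\{a\in R_j:a_j\le\frac13+\tau\}$ has measure $3\tau^2$. Hence $P(\mathcal E^c)\le3\exp(-e^{c-\|v\|}/48)$.

The event $\mathcal E$, and the $\tau_j$ on it, depend only on the points in the central triangle $\{\max_ia_i\le5/12\}$. All coordinates in that triangle are at least $1/6$.

The point $Q_j$ fails to cover exactly the strip $U_j=\{z:z_j<\frac32\tau_j\}$. On $\mathcal E$ this strip avoids the central triangle and has measure $3\tau_j-\frac94\tau_j^2$. The three parallelograms $U_j\cap U_k$ are disjoint, have measures $\frac92\tau_j\tau_k$, and shrink to the vertices as $c\to\infty$. On $\mathcal E$:

- $\gamma=3$ exactly when all three parallelograms are occupied;
- $\gamma=1$ exactly when some strip is empty.

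The intensity masses $Z_j$ of the sets $\{a\in R_j:a_j<\frac13+\tau_j\}$ are independent standard exponentials, truncated at levels tending to infinity. By continuity, $Z_j\sim3e^{c+v(M_C)}\tau_j^2$. So the parallelogram at $\mathsf y_i$ has mass $(1+o_P(1))\frac32e^{\hat v_i}\sqrt{Z_jZ_k}$, while the masses of the strips tend to infinity in probability. This proves the limit law.

It follows that $\mathcal B(c+\theta v)\to\Psi(\theta\hat v)-\Psi(0)$ for every real $\theta$. The third derivatives in $\theta$ are uniformly bounded, so the first two derivatives converge as well.

(b) For $v=0$ and $e^c=\lambda$, the formulas for the masses are exact on $\mathcal E$. Therefore $P(\gamma=3)=\Psi(0)+O(e^{-\lambda/48})$. Up to an error of the same order, the probability that $\mathcal E$ holds and $U_j$ is empty is
$$\int_0^{1/12}6\lambda\tau\,e^{-3\lambda\tau-\frac34\lambda\tau^2}d\tau=\frac2{3\lambda}+O(\lambda^{-2}).$$
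On $\mathcal E$, the union $U_j\cup U_k$ has measure at least $\tau_j+\tau_k$. So two strips are both empty with probability $O(\lambda^{-2})$. Thus $P(\gamma=1)=2/\lambda+O(\lambda^{-2})$, and (b) follows.

(c) Positivity of $\Psi_1$ is clear. Write $Z_1=\bar Ze^{-2x}$ and $Z_2=\bar Ze^{2x}$. Given $\bar Z$ and $Z_3$, the variable $x$ has density $\varpi(x)\propto\exp(-2\bar Z\cosh2x)$. With $\beta=\frac32\sqrt{\bar ZZ_3}$ and $q(x)=(1-e^{-\beta e^x})(1-e^{-\beta e^{-x}})$,
$$\Psi(\theta,-\theta,0)=\mathbf E\Big[(1-e^{-3\bar Z/2})\int q(x+\theta)\varpi(x)\,dx\Big].$$
Both $q$ and $\varpi$ are even, with negative derivative on $(0,\infty)$. For $q$ this holds because $y/(e^y-1)$ is strictly decreasing. Hence $\int q''\varpi=-\int q'\varpi'<0$. So the second derivative at $\theta=0$, which equals $2(\Psi_{11}-\Psi_{12})$, is negative. ∎

### Sums over Delaunay Triangles

Put $\rho_m=m^{-1/2}\log m$ and $l_m=m^{-1/2}\log^3m$. The *depth* of a point of $W$ is its distance to $\partial W$. Let $W_m$ be the convex set of points of depth at least $2\rho_m$.

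Call a triple $y=(y_1,y_2,y_3)$ *regular* if its circumradius is at most $\rho_m$ and its centroid $\bar y$ lies in $W_m$. Its circumdisc $O_y$ then lies in $W$. We identify triples with triangles, and define
$$w(y)=\binom m3g(y_1)g(y_2)g(y_3)\Big(1-\int_{O_y}g\Big)^{m-3}.$$
We repeatedly use two facts. By planarity, any $k$ points span at most $3k$ Delaunay edges and at most $2k$ Delaunay triangles. By convexity, the points of depth at most $x$ occupy area $O(x)$.

**Lemma 3:** The following hold uniformly over densities with $1/L\le g\le L$.

(a) With probability tending to one, all vertices of irregular Delaunay triangles have depth at most $4\rho_m$, there are $\tilde O(\sqrt m)$ such triangles, and $J=2m-\tilde O(\sqrt m)$.

(b) Only $o_P(\sqrt m)$ Delaunay triangles have diameter greater than $l_m$.

(c) For a bounded symmetric function $\phi$, the sum of $\phi$ over the regular Delaunay triangles has mean $\int_{\rm reg}\phi\,w\,dy$ and variance $\tilde O(m)\|\phi\|^2$. If $\phi$ vanishes on all triangles that miss a fixed line, the variance is $\tilde O(\sqrt m)\|\phi\|^2$.

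**Proof:** (a) Apply a union bound to the squares of a grid of mesh $\rho_m/2$. With probability tending to one, every open disc of radius $\rho_m$ in $W$ contains a reference point.

Suppose a point of depth greater than $2\rho_m$ were a hull vertex, or a vertex of a triangle with circumradius greater than $\rho_m$. It would then lie on the boundary of an empty such disc, which is impossible. The remaining irregular triangles have centroid of depth less than $2\rho_m$ and diameter at most $2\rho_m$. Finally, $O(m\rho_m)$ points have depth at most $4\rho_m$, and $J$ equals $2m-2$ minus the number of hull vertices.

(b) One of the two half-discs having a given Delaunay edge as diameter is empty. Put $x=m^{-1/2}/\log m$, and suppose the edge is longer than $l_m$ and has an endpoint of depth at least $x$. By convexity, the isosceles triangles of height $x/2$ on either side of the edge lie in $W$. They also lie in the respective half-discs, and each has area at least $(\log m)^2/(4m)$.

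A union bound over pairs of points shows that, with probability tending to one, no such triangle is empty. So every long edge joins two of the $O_P(\sqrt m/\log m)$ points of depth less than $x$.

(c) The formula for the mean is the empty circumdisc criterion. Replacing $Y_i$ by an independent copy $Y_i'$ affects only triangles whose closed circumdisc contains $Y_i$ or $Y_i'$. The regular ones among these have all their vertices within $2\rho_m$ of one of those two points. By planarity, their number has second moment $O(\log^4m)$.

The Efron–Stein inequality (Efron and Stein, 1981) now gives the first variance bound. In the second case the sum changes only if $Y_i$ or $Y_i'$ is within $4\rho_m$ of the line, which has probability $O(\rho_m)$. ∎

Write $y_i=z+e_i/\sqrt m$ with $e_1+e_2+e_3=0$, and normalize $de$ so that $dy=m^{-2}dz\,de$. Let $|e|$, $\rho=\rho(e)$ and $O_e$ denote the area, circumradius and circumdisc of $e$. The regular triples form the product set $\{z\in W_m,\ \rho\le\log m\}$. For $g\in\mathcal F_t$ we have, uniformly on this set,
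$$w\,dy=(1+o(1))\,\frac m6\,g(z)^3e^{-\pi g(z)\rho^2}dz\,de. \tag{2}$$

Let $\mathcal P(de)=\frac16e^{-\pi\rho^2}de$. If $\alpha_1,\alpha_2,\alpha_3$ are the angular positions of the vertices on the circumcircle, the Blaschke–Petkantschin formula (Miles, 1970) reads $de=2\rho|e|\,d\rho\,d\alpha_1d\alpha_2d\alpha_3$. Hence $\mathcal P$ has total mass $2$, all moments of $\rho$ are finite, and
$$\int|e|^{-1}d\mathcal P=4\pi^2/3.$$

Now let $f\in\mathcal F_s$ and $g\in\mathcal F_t$ for any $s,t\in(0,1]$. Regular triangles have $\operatorname{osc}u_T=O(\rho_m^s)$. By (2), the expected number of them with $m|T|\le\alpha$ is at most $m$ times a quantity that vanishes as $\alpha\to0$. Since $n/m\to\infty$, condition (1) holds in probability.

By Lemma 3(a) and (b), the irregular triangles contribute $o_P(\sqrt m)+\tilde O(\sqrt m\,l_m^s)=o_P(\sqrt m)$ to $\sum_T\mathcal B(u_T)$. By Lemma 3(c), the contribution of the regular triangles has variance $\tilde O(m\rho_m^{2s})=o(m)$. Its mean is $O(m\rho_m^s)$, so replacing $\sqrt J$ by $\sqrt{2m}$ below costs $o_P(1)$. Therefore
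$$\sum_T\mathcal B(u_T)=I_m+o_P(\sqrt m),\qquad S^*-\frac{I_m}{\sigma\sqrt{2m}}\Rightarrow\mathcal N(0,1),\qquad I_m:=\int_{\rm reg}\mathcal B(u_y)\,w\,dy. \tag{3}$$

### Proof of Theorem 2(a)

We show that $I_m=o(\sqrt m)$. For the triangle $T$ with vertices $y$, put
$$c(y)=u_y(M_C),\qquad v_y(a)=\log f(T(a))-\log f(\bar y).$$
Then $\|v_y\|=O(\rho_m^s)$ for regular $y$, and $\int_{\rm reg}w\,dy\le2m$. Proposition 1 gives
$$I_m=\int_\Delta\int_{\rm reg}w(y)K_{c(y)}(a)\,v_y(a)\,dy\,da+O(m\rho_m^{2s}).$$

For fixed $a$, reflect the triangle in the midpoint of $T(a)$ and $\bar y$:
$$y_i'=T(a)+\bar y-y_i .$$
This is a linear involution of $\mathbb R^6$, so it preserves $dy$. It preserves area and circumradius, and it exchanges the centroid with the point of coordinates $a$. Consequently
$$v_{y'}(a)=-v_y(a),\qquad c(y')=c(y)+v_y(a).$$

If $y$ is regular and $y'$ is not, then all vertices of $y$ have depth at most $6\rho_m$. By planarity, such triples have $w$-measure $O(m\rho_m)$. They contribute $O(m\rho_m^{1+s})=o(\sqrt m)$.

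The remaining domain is invariant under the reflection, so its contribution equals
$$\frac12\iint\big[w(y)K_{c(y)}(a)-w(y')K_{c(y')}(a)\big]v_y(a)\,dy\,da .$$
The two circumdiscs have the same area, at most $\pi\rho_m^2$, and $g$ varies by $O(\rho_m^t)$ on their union. Hence $w(y')/w(y)=1+\tilde O(\rho_m^t)$. The bracket is therefore bounded in absolute value by
$$w(y)\Big(\tilde O(\rho_m^t)\,|K_{c(y)}(a)|+2\int_{|c-c(y)|\le C\rho_m^s}|\partial_cK_c(a)|\,dc\Big).$$
Integrating first over $a$, with Proposition 1, and then over $y$, we obtain
$$I_m=\tilde O\big(m^{1-s}+m^{1-(s+t)/2}\big)+o(\sqrt m).$$
This is $o(\sqrt m)$ when $s>1/2$ and $s+t>1$. Now apply (3). ∎

### Proof of Theorem 2(b) and (c)

Fix $\xi>0$. Put $\omega=\xi\sqrt m$ and $\varepsilon=\omega^{-s}/4$, and let $\eta$ be either $0$ or $\omega^{-t}/4$. Take
$$f(x)\propto e^{\varepsilon\cos\omega x_1},\qquad g(x)=k_m\,e^{\eta\cos\omega x_1},$$
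where $k_m\to1$ is the normalizing constant. For large $m$, these densities belong to $\mathcal F_s$ and $\mathcal F_t$. The case $g=f$ is obtained by taking $t=s$ and $\eta=\varepsilon$.

Put $\varphi=\omega z_1$, $\chi(x)=\cos(\varphi+\xi x_1)$ and $v(a)=\chi(\sum_ia_ie_i)$. Then $u_y=c+\varepsilon v$, where $c=\log(n|e|/m)+o(1)$ does not depend on $z$. On regular triples,
$$\mathcal B(u_y)=\varepsilon\,\mathcal B'(c)v+\tfrac12\varepsilon^2\mathcal B''(c)[v,v]+O(\varepsilon^3),$$
$$w\,dy=\frac m6k_m^3e^{-k_m\pi\rho^2}\big(1+\eta\Sigma+\tilde O(\eta^2+1/m)\big)\,dz\,de,\qquad\Sigma=\sum_i\chi(e_i)-k_m\int_{O_e}\chi .$$

For fixed $e$, the coefficients of $\varepsilon$, $\varepsilon^2$ and $\varepsilon\eta$ in the product are trigonometric polynomials in $\varphi$ of degree at most two. The coefficient of $\varepsilon$ has mean zero. Integration over the convex set $W_m$ replaces each polynomial by $|W_m|$ times its mean $\langle\cdot\rangle$, with error $O((1+\rho^2)/\omega)$.

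For almost every $e$ we have $c\to\infty$. Since $\varepsilon$ and $\eta$ are polynomially small in $m$, Proposition 2(a) and dominated convergence give
$$I_m=m\varepsilon\big(\varepsilon\,\mathcal Q(\xi)+\eta\,\mathcal R(\xi)+o(\varepsilon+\eta)\big)+o(\sqrt m). \tag{4}$$
Here, with $\hat v_i=\chi(e_i)-\chi(0)$ and with $k_m$ replaced by $1$ in $\Sigma$,
$$\mathcal Q=\frac12\int\Big\langle(\Psi_{11}-\Psi_{12})\sum_i\hat v_i^2+\Psi_{12}\Big(\sum_i\hat v_i\Big)^2\Big\rangle d\mathcal P,\qquad\mathcal R=\Psi_1\int\Big\langle\Sigma\sum_i\hat v_i\Big\rangle d\mathcal P .$$

*Small $\xi$.* Let $e_{i1}$ be the first coordinate of $e_i$, and put $V=\sum_ie_{i1}^2$. We have
$$\hat v_i=-\xi e_{i1}\sin\varphi-\tfrac12\xi^2e_{i1}^2\cos\varphi+O(\xi^3\rho^3),\qquad\Sigma=(3-\pi\rho^2)\cos\varphi+O\big(\xi(\rho+\rho^3)\big).$$
Since $\sum_ie_{i1}=0$, it follows that
$$\mathcal Q=\frac{\xi^2}4(\Psi_{11}-\Psi_{12})\int V\,d\mathcal P+O(\xi^3),\qquad\mathcal R=-\frac{\xi^2}4\Psi_1\int(3-\pi\rho^2)V\,d\mathcal P+O(\xi^3).$$
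By scaling, $\int\lambda^3e^{-\lambda\pi\rho^2}V\,de$ does not depend on $\lambda$. Differentiating at $\lambda=1$ shows that the integral in the expansion of $\mathcal R$ is zero.

By Proposition 2(c), we can therefore fix $\xi$ with $\mathcal Q<0$ and $\mathcal Q+\mathcal R<0$. Taking $\eta=0$ or $\eta=\varepsilon$ in (4), and using (3), proves (b).

*Large $\xi$.* For each $e$ we have $\int_{O_e}\chi\to0$, so by dominated convergence this part of $\Sigma$ contributes $o(1)$ to $\mathcal R$. The other part gives
$$\Big\langle\sum_l\chi(e_l)\sum_i\hat v_i\Big\rangle=\frac12\sum_{l,i}\big[\cos\xi(e_{l1}-e_{i1})-\cos\xi e_{l1}\big].$$
The first cosine with $l=i$ contributes $3/2$ in total. All other terms have $\mathcal P$-integrals tending to zero, by the Riemann–Lebesgue lemma. Hence $\mathcal R\to3\Psi_1>0$.

Fix $\xi$ with $\mathcal R>0$, and take $\eta=\omega^{-t}/4$. In case (c) we have $t<s$, so $\varepsilon=o(\eta)$. Then (4) and (3) prove (c). ∎

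### Proof of Theorem 3

Let $\psi(\lambda)=\lambda(\mu-\mathcal M(\log\lambda))$. By Proposition 2(b), $\psi$ is bounded on $(0,\infty)$ and tends to $2$ at infinity. By (3) and the proof of Theorem 2(a),
$$\sum_T\big(\mathcal M(u_T)-\mu\big)=-\sum_T\frac{\psi(\lambda_T)}{\lambda_T}+o_P(\sqrt m).$$

For the regular triangles we claim that, in probability,
$$\frac n{m^2}\sum_{\rm reg}\frac{\psi(\lambda_T)}{\lambda_T}=\frac1m\sum_{\rm reg}\frac{\psi(\lambda_T)}{m\int_Tf}\ \longrightarrow\ 2\int_W\frac{g^2}f\int\frac{d\mathcal P}{|e|}=\frac{8\pi^2}3\int_W\frac{g^2}f .$$
First keep only the triangles with $m|T|\ge\alpha$. The summands are then bounded and $\psi(\lambda_T)\to2$ uniformly. So (2) and Lemma 3(c) give convergence to the correspondingly truncated integral. The omitted terms have expected absolute sum, after division by $m$, at most $C\int_{|e|<\alpha}|e|^{-1}e^{-\pi\rho^2/L}de$. This vanishes as $\alpha\to0$, which proves the claim.

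Each irregular triangle contributes at most $C\min(1,(n|T|)^{-1/2})$ in absolute value. If $n\le m^{5/4}$, their total is $\tilde O(\sqrt m)=o(m^2/n)$ with probability tending to one.

If $n>m^{5/4}$, discard the $o_P(\sqrt m)$ triangles of diameter greater than $l_m$. Bound the rest by summing $C(n|T|)^{-1/2}$ over all triples of reference points that have diameter at most $l_m$ and a vertex of depth at most $4\rho_m$. This sum has expectation
$$O\big(m^3\rho_m\,l_m^3\,n^{-1/2}\big)=\tilde O(m/\sqrt n)=o(\sqrt m).$$

The centering of $S$ in Lemma 2 is therefore $-(1+o_P(1))\,\kappa\,m^{3/2}n^{-1}\int_Wg^2/f+o_P(1)$. ∎

### Proof of Theorem 4

Only triangles that meet the chord have $\operatorname{osc}u_T\ne0$ or $\mathcal B(u_T)\ne0$. There are $\tilde O(\sqrt m)$ of them with probability tending to one, so (1) holds as before.

Depth is a concave function that is positive inside the chord. Hence an irregular triangle of diameter at most $l_m$ that meets the chord lies within $O(l_m)$ of one of its endpoints. By Lemma 3(a) and (b), the irregular triangles thus contribute $o_P(\sqrt m)$. By Lemma 3(c), the contribution of the regular triangles has variance $o(m)$.

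Place the chord on the second coordinate axis, and write $z_1=x/\sqrt m$. The function $\mathcal B(u_y)$ is bounded and vanishes for $|x|>2\rho(e)$. So (2), Proposition 2(a) and dominated convergence give
$$\frac{I_m}{\sqrt m}\to\Lambda\iint\big(\Psi(\hat v)-p\big)\,dx\,d\mathcal P,\qquad\hat v_i=\theta\big(\mathbf 1\{x+e_{i1}>0\}-\mathbf 1\{x>0\}\big).$$

Let $e_{(1)}\le e_{(2)}\le e_{(3)}$ be the ordered first coordinates. The line separates two vertices from the centroid for a set of $x$ of length $|e_{(2)}|$. It separates exactly one for a set of length $e_{(3)}-e_{(1)}-|e_{(2)}|$. Since the coordinates sum to zero, the second length is at least twice the first.

Let $2c_2$ and $2c_1$ be the $\mathcal P$-integrals of these two lengths, so that $0<c_2\le c_1/2$. Using the symmetry $e\mapsto-e$ and Lemma 2, we obtain the stated limit with
$$\sigma\sqrt2\,b(\theta)=c_1\big[\Psi(\theta,0,0)+\Psi(-\theta,0,0)-2p\big]+c_2\big[\Psi(\theta,\theta,0)+\Psi(-\theta,-\theta,0)-2p\big]. \tag{5}$$

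Ceyhan and Priebe (2005, Appendix) computed, for uniform data, the limiting probability $.4126$ that a given parallelogram is empty, and $.2009$ that two given parallelograms are both empty. Thus $\Psi(\infty,0,0)\approx.3757$ and $\Psi(\infty,\infty,0)\approx.5874$, while $\Psi$ vanishes when an argument is $-\infty$.

As $|\theta|\to\infty$, the right side of (5) therefore tends to approximately $-.142\,c_1+.070\,c_2$. This is negative because $c_2\le c_1/2$. Finally, $b$ is real analytic, since the expectation defining $\Psi$ extends holomorphically to $|\operatorname{Im}u_i|<\pi/2$. So $b$ has only finitely many zeros. ∎
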